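# Sharp eigenvalue bounds for three-field magma/mantle block-preconditioners on thin domains with traction-free faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-field formulation of coupled magma/mantle dynamics removes all bulk viscosity from the velocity block. We determine what this costs on a thin layer of thickness $2t$ over a convex polygon, with traction-free faces, at least one clamped side and at least one traction-free side. The viscosities are constant with a fixed ratio, and $P^2$–$P^1$–$P^1$ elements are used on quasi-uniform meshes that resolve the thickness. For the block triangular preconditioner of Rhebergen, Wells, Wathen and Katz, we prove that for every $j$ the $j$th largest eigenvalue is comparable to
$$1+t^{-4}\,j^{-4(1-\theta)}\big(j+\log(1/t)\big)^{-4\theta}.$$
Here $\theta\pi$ is the smallest angle between adjacent free sides, and $\theta=1$ if there is none. The older two-field preconditioner is uniform in $t$ on the same meshes. No symmetric definite pressure block with a stencil of width $O(t)$ improves the order of the condition number. In exact arithmetic, the worst-case conjugate gradient iteration count for the pressure system, over spectrally equivalent blocks and right-hand sides, is of order $t^{-2/3}$. Returning part of the bulk viscosity to the velocity block restores uniform bounds if and only if that part is bounded below.

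## 1. Introduction

This paper concerns the limits of block preconditioning for the equations of McKenzie [14], which describe the percolation of magma through viscously deforming mantle rock. The rock resists shear through a shear viscosity $\eta$ and compaction through a bulk viscosity $\zeta$. At each step of a simulation, a linear system for the solid velocity and the fluid pressure must be solved for the current porosity.

A preconditioner for this two-field system was analysed in [17]. Its velocity block contains a 'grad-div' term that hampers multigrid when $\zeta/\eta$ is large. Rhebergen, Wells, Wathen and Katz [18] therefore introduced the compaction pressure as a third field, which leaves only the trace-free strain rate in the velocity block. Their eigenvalue bounds rest on the equivalence of the resulting Schur complement with the pressure mass matrix. The analysis assumes that the velocity is prescribed on the whole boundary, whereas their three-dimensional tests use a subduction wedge with traction-free faces. Later work has concentrated on large $\zeta/\eta$. Dannberg et al. [7] keep the trace-free velocity block and couple the two pressure blocks, and Lee, Mardal and Winther [11] treat the related Biot system with a total pressure.

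We show that, with traction boundaries, the three-field preconditioners have a limitation that is present even when $\zeta=\eta$ is constant. On the thin layers of Section 2 we determine every eigenvalue of the preconditioned systems up to constant factors. For example, if the wedge of [18, Section 6.3] is given a small along-strike width $2t$, the largest eigenvalue for the triangular preconditioner is of order
$$t^{-4}/\log^2(1/t),$$
while the two-field preconditioner has a uniformly bounded spectrum. The bounds of [18] therefore cannot be made uniform in the shape of the domain. Replacing the pressure blocks by other definite sparse matrices, coupled or not, does not help. Some of the 'grad-div' term must be kept if such blocks are to be used.

Slender domains are known to harm Stokes preconditioners, but by a different mechanism: no-slip walls make the inf–sup constant small [3, 19, 22]. Here the inf–sup constant is uniform, and it is the trace-free Korn inequality that degenerates. That inequality holds in three dimensions [16, 12] and fails in two, because of holomorphic functions [6]. The constant in the classical Korn inequality for a plate, in squared form, grows like $t^{-2}$ [10]. We have not found the corresponding trace-free rate in the literature.

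Several ideas below have precedents. Soft holomorphic modes occur in planar dilational metamaterials [5]. Our lifting of them to three dimensions is the classical plane stress solution [13] at Poisson ratio $-1$. Edge oscillations of logarithmic frequency are known for sensitive shells [15].

Sections 2 and 3 give the equations and their discretization. The spectrum of the Schur complement is determined in Section 4 and applied to block preconditioners in Section 5. Section 6 concludes.

## 2. Governing equations

Let $\mathbf D\mathbf u$ be the symmetric gradient and $\mathbf E\mathbf u=\mathbf D\mathbf u-\frac13(\nabla\cdot\mathbf u)\mathbb I$ its trace-free part. The three-field equations for the velocity $\mathbf u$, fluid pressure $p$ and compaction pressure $p_c$ are
$$
-\nabla\cdot(\eta\mathbf E\mathbf u)+\nabla p+\nabla p_c=\phi\mathbf e,\qquad
\nabla\cdot\mathbf u=\nabla\cdot k(\nabla p-\mathbf e),\qquad
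\nabla\cdot\mathbf u=-\zeta^{-1}p_c .
$$
Here $\phi$ is the porosity, $\mathbf e$ is the vertical unit vector, and the permeability $k\ge0$ is any bounded function. The viscosities are positive constants, and we rescale so that $\eta=1$.

Points are written $(x_1,x_2,y)$, with $z=x_1+ix_2$. Let $\omega\subset\mathbb C$ be a bounded convex polygon. Each of its edges is either *clamped* or *free*, and there is at least one of each kind. With $\gamma_D$ the union of the clamped edges, set
$$\Omega=\omega\times(-t,t),\qquad \Gamma_D=\gamma_D\times(-t,t),\qquad \mathbf V=\{\mathbf u\in H^1(\Omega)^3:\mathbf u=0\text{ on }\Gamma_D\}.$$
The traction vanishes on $\partial\Omega\setminus\Gamma_D$, and the melt flux vanishes on $\partial\Omega$.

A vertex of $\omega$ is *free* if both its edges are free. Let $\theta\pi$ be the smallest interior angle at a free vertex, with $\theta=1$ if there is no free vertex. The wedge of [18, Section 6.3] is clamped along the slab and the top, and has $\theta=1/2$. Define
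$$L=\log(1/t),\qquad N_j=j^{1-\theta}(j+L)^\theta,\qquad \Theta_j=1+(tN_j)^{-4}.$$

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $\omega$, $\gamma_D$, the ratio $\zeta/\eta$, and the mesh regularity and spectral equivalence constants introduced below. They do not depend on $t$, $j$, $k$ or the mesh size. Throughout, $t$ is smaller than a constant of this kind. Norms are $L^2$ norms, over the whole domain unless a subscript indicates otherwise.

## 3. Discrete formulation

We use a shape-regular, quasi-uniform tetrahedral mesh of size $h\le h_0t$, where $h_0$ is a small constant. Every tetrahedron is assumed to have a vertex in the interior of $\Omega$. Let $\mathbf X_h\subset\mathbf V$ be the continuous $P^2$ space and $M_h$ the continuous $P^1$ space, of dimensions $n_u$ and $n_p\gtrsim t^{-2}$. The system matrix is
$$\mathcal A=\begin{bmatrix}K&G^T&G^T\\G&-C_k&0\\G&0&-\zeta^{-1}Q\end{bmatrix},$$
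where $K$, $G$, $C_k$ and $Q$ represent $(\mathbf E\mathbf u,\mathbf E\mathbf v)$, $-(q,\nabla\cdot\mathbf v)$, $(k\nabla p,\nabla q)$ and $(p,q)$. We identify functions with coefficient vectors and write $X[q]=q^TXq$.

The matrix $K$ is positive definite, since Lemma 4.5 below shows that $\mathbf E\mathbf u=0$ implies $\mathbf D\mathbf u=0$ on $\mathbf V$. Let $\bar S=GK^{-1}G^T$, so that
$$\bar S[q]=\sup_{\mathbf v\in\mathbf X_h}\frac{(q,\nabla\cdot\mathbf v)^2}{\|\mathbf E\mathbf v\|^2}.\tag{3.1}$$
Let $\mu_1\ge\dots\ge\mu_{n_p}$ be the eigenvalues of $Q^{-1}\bar S$. Thus $\mu_1$ is the best value of the constant $c^g$ in [18]. With $\Pi$ the $L^2$ projection onto $M_h$, the $\mu_j$ are also the leading eigenvalues of the Rayleigh quotient
$$\|\Pi\nabla\cdot\mathbf v\|^2/\|\mathbf E\mathbf v\|^2,\qquad \mathbf v\in\mathbf X_h.\tag{3.2}$$

The proofs use auxiliary partitions of $\omega$. Fix a triangulation of $\omega$, and for $\delta=2^{-m}$ let $\mathcal T_\delta$ be its $m$th uniform refinement. Let $\delta_0$ be the smallest such $\delta$ with $\delta\ge t$. For a triangle $T$, let $Z_T=T\times(-t,t)$, and let $T'$ be the copy of $T$ shrunk by one half about its centroid.

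The kernel of $\mathbf E$ consists of the conformal Killing fields
$$\mathbf w(\mathbf x)=\mathbf a+\mathbf r\times\mathbf x+\lambda\mathbf x+(\mathbf b\cdot\mathbf x)\mathbf x-\tfrac12|\mathbf x|^2\mathbf b,\qquad \nabla\cdot\mathbf w=3(\lambda+\mathbf b\cdot\mathbf x).\tag{3.3}$$

**Lemma 3.1.** *Let $Z\subset\mathbb R^3$ be a convex domain of diameter $d$. For every $\mathbf u\in H^1(Z)^3$ there is a field (3.3) with*
$$d^{-1}\|\mathbf u-\mathbf w\|_Z+\|\nabla(\mathbf u-\mathbf w)\|_Z\le C\|\mathbf E\mathbf u\|_Z,$$
*where $C$ depends only on an upper bound for the ratio of $d$ to the inradius of $Z$.*

*Proof.* This is Reshetnyak's inequality [16]. See also [12, Theorem 1.1] and its proof. ∎

**Lemma 3.2.** *For all $q\in M_h$, $\ \sup_{\mathbf v\in\mathbf X_h}(q,\nabla\cdot\mathbf v)/\|\nabla\mathbf v\|\gtrsim\|q\|$. In particular, $\mu_{n_p}\gtrsim1$.*

*Proof.* See Appendix A. ∎

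**Lemma 3.3.** *Let $I_h:\mathbf V\to\mathbf X_h$ be the Scott–Zhang operator [20]. For all $\mathbf u\in\mathbf V$,*
$$\|\nabla(\mathbf u-I_h\mathbf u)\|+\|\nabla\cdot\mathbf u-\Pi\nabla\cdot\mathbf u\|\lesssim\|\mathbf E\mathbf u\|.$$

*Proof.* The patch around a tetrahedron lies in the intersection of $\Omega$ with a ball of radius $Ch$. These sets are convex, have inradius $\gtrsim h$, and have bounded overlap. On each, take $\mathbf w$ from Lemma 3.1. The operator $I_h$ is locally stable and reproduces the quadratic field $\mathbf w$, which bounds the first term. The Clément operator [4] is locally $L^2$-stable and reproduces the affine function $\nabla\cdot\mathbf w$. Since $\Pi$ gives the best approximation, this bounds the second term. ∎

## 4. Spectrum of the Schur complement

We use $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. If $E_{lm}$ are the entries of $\mathbf E\mathbf u$, then
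$$2\operatorname{Re}\partial(u_1+iu_2)=\partial_1u_1+\partial_2u_2,\qquad \bar\partial(u_1+iu_2)=\tfrac12(E_{11}-E_{22})+iE_{12}.\tag{4.1}$$

### 4.1. Construction

A holomorphic function generates a flow that compacts the layer with almost no shear.

**Lemma 4.1.** *For holomorphic $F$, define $\mathbf u_F$ by*
$$u_1+iu_2=F-\tfrac12y^2\,\overline{F''},\qquad u_3=y\operatorname{Re}F'.$$
*Then $\nabla\cdot\mathbf u_F=3\operatorname{Re}F'$ and $|\mathbf E\mathbf u_F|^2=\frac12y^4|F'''|^2$.*

*Proof.* By (4.1), $\partial_1u_1+\partial_2u_2=2\operatorname{Re}F'=2\partial_yu_3$. This gives the divergence, and $E_{33}=E_{11}+E_{22}=0$. Next,
$$2(E_{13}+iE_{23})=\partial_y(u_1+iu_2)+2\bar\partial u_3=-y\overline{F''}+y\overline{F''}=0.$$
Finally, $E_{11}+iE_{12}=-\frac12y^2\overline{F'''}$ by (4.1). ∎

A nonzero holomorphic function cannot vanish on $\gamma_D$. It is enough, however, that it be of size $t^2$ there. The next lemma achieves this with functions of frequency $N_j$.

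**Lemma 4.2.** *For each $j\ge1$ there is a $j$-dimensional subspace $\mathbf W_j\subset\mathbf V$ on which*
$$\|\mathbf E\mathbf u\|\lesssim(tN_j)^2\|\nabla\cdot\mathbf u\|.$$
*There are also $\mathbf u_*\in\mathbf V$ and a disc $\Delta\subset\omega$ of radius $\asymp1/N_1$ such that*
$$\|\mathbf E\mathbf u_*\|\lesssim t^{1/2}(tN_1)^2,\qquad \nabla\cdot\mathbf u_*\gtrsim N_1\ \text{ on }\Delta\times(-t,t).\tag{4.2}$$

*Proof.* Put the origin at a free vertex of angle $\theta\pi$, or at the midpoint of a free edge if $\theta=1$. After a rotation, $\omega$ coincides with the sector $Y=\{|\arg z|<\theta\pi/2\}$ in a disc $|z|\le2r_0$ that does not meet $\gamma_D$.

Let $n=\lceil M(j+L)\rceil$, with a constant $M$ to be chosen. The map $w=nz^{1/\theta}$ takes $Y$ onto the half-plane $H=\{\operatorname{Re}w>0\}$. For a constant $\sigma\ge1$ and $c\in\mathbb C^j$, set
$$\Phi(w)=(1+w)^{-5}\Big(1+\frac wn\Big)^{-n},\qquad g_m(w)=\Big(\frac w{1+w}\Big)^3\Phi(w-i\sigma m),\qquad F(z)=\sum_{m=1}^jc_mg_m(w).$$
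Let $\beta_m(w)=(1+|w-i\sigma m|)^{-1}$. Leibniz's rule gives, on $\bar H$ and with an absolute constant,
$$|g_m^{(l)}(w)|\le C\min(1,|w|)^{3-l}\,\beta_m^5\,\Big|1+\frac{w-i\sigma m}n\Big|^{-n},\qquad 0\le l\le3.\tag{4.3}$$
The last factor is at most one. Every point is at distance at least $\sigma|m-m'|/2$ from one of $i\sigma m$ and $i\sigma m'$. Hence
$$\int_H\beta_m^3\beta_{m'}^3\le C(1+\sigma|m-m'|)^{-3}.\tag{4.4}$$

*First derivative.* We have $|g_m(i\sigma m)|\ge2^{-3/2}$ and $|g_m(i\sigma m+1)|\le2^{-5}$. So $|g_m'|\ge0.3$ somewhere on the segment between these points. As $g_m''$ is bounded, $\|g_m'\|_H$ is bounded below by an absolute constant. By (4.3) and (4.4), the off-diagonal row sums of the Gram matrix of the $g_m'$ are $O(\sigma^{-3})$. Fixing $\sigma$ large and using conformal invariance, we obtain
$$\|F'\|_Y=\Big\|\sum_m c_mg_m'\Big\|_H\asymp|c|.\tag{4.5}$$

*Third derivative.* We have $|w'|=|w|/(\theta|z|)$, $\ |w^{(l)}|\lesssim|w||z|^{-l}$ and $|z|^{-1}=(n/|w|)^\theta$. The chain rule and (4.3) give
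$$|F'''|\lesssim\frac{|w'|}{|z|^2}\sum_m|c_m|\big(|w|^2|g_m'''|+|w||g_m''|+|g_m'|\big)\lesssim|w'|\,n^{2\theta}|w|^{2-2\theta}\sum_m|c_m|\beta_m^5.$$
Since $|w|\le\sigma j/\beta_m$, it follows that $|F'''|\lesssim|w'|\,n^{2\theta}j^{2-2\theta}\sum_m|c_m|\beta_m^3$. Changing variables and using (4.4),
$$\|F'''\|_Y\lesssim n^{2\theta}j^{2-2\theta}|c|.\tag{4.6}$$

*Decay.* Let $2c_0=r_0^{1/\theta}$ and require $M\ge\sigma/c_0$. For $|z|\ge r_0$ we then have $|w-i\sigma m|\ge c_0n$. The last factor in (4.3) is therefore at most $(1+c_0^2)^{-n/2}$. Fix $M$ so that also $M\log(1+c_0^2)\ge8$. Then
$$\|F'\|_{Y\cap\{|z|>r_0\}}+\max_{l\le3}\ \sup_{Y\cap\{r_0\le|z|\le2r_0\}}|F^{(l)}|\lesssim n^4(1+c_0^2)^{-n/2}|c|\lesssim t^2|c|.\tag{4.7}$$

*The test fields.* Let $\chi(z)$ be a smooth cut-off, equal to one for $|z|\le r_0$ and to zero for $|z|\ge2r_0$. Then $\mathbf u=\chi\mathbf u_F\in\mathbf V$. Lemma 4.1, (4.6) and (4.7) give
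$$\|\mathbf E\mathbf u\|\lesssim t^{1/2}(tN_j)^2|c|.$$
The real quadratic form $\|\operatorname{Re}F'\|_Y^2-\|\operatorname{Im}F'\|_Y^2$ on $\mathbb C^j$ changes sign under $c\mapsto ic$. It is therefore nonnegative on a real subspace of dimension $j$. On that subspace, (4.5) and (4.7) give $\|\nabla\cdot\mathbf u\|\gtrsim t^{1/2}|c|$. Its image is the required space $\mathbf W_j$.

For (4.2), take $j=1$. Near the point where $|g_1'|\ge0.3$ there is a disc in $H$, of fixed radius, on which $|g_1'|\ge0.1$ and $|w|\asymp1$. If the radius is small enough, the argument of $g_1'w'$ varies by less than $\pi/3$ on it. On the preimage of this disc, $|w'|\asymp n^\theta\asymp N_1$. The preimage lies in $|z|<r_0$ and contains a disc $\Delta$ of radius $\asymp1/N_1$. A suitable $c_1$ of modulus one gives $\operatorname{Re}F'\gtrsim N_1$ on $\Delta$. ∎

### 4.2. Analysis

We now show that this construction is optimal. The first step reduces an arbitrary velocity field to a nearly holomorphic function.

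**Lemma 4.3.** *For $\mathbf u\in\mathbf V$ let $U=(2t)^{-1/2}\int_{-t}^t(u_1+iu_2)\,dy$, $\ \varepsilon=\|\mathbf E\mathbf u\|$ and $\varepsilon_T=\|\mathbf E\mathbf u\|_{Z_T}$. Then*
$$\|\bar\partial U\|_\omega+\big\|\nabla\cdot\mathbf u-3(2t)^{-1/2}\operatorname{Re}\partial U\big\|_\Omega\lesssim\varepsilon.\tag{4.8}$$
*For $\delta\ge\delta_0$ and $T\in\mathcal T_\delta$ there is a polynomial $P_T(z)$ of degree at most two with*
$$\delta^{-1}\|U-P_T\|_T+\|\nabla(U-P_T)\|_T\lesssim(\delta/t)^2\varepsilon_T.\tag{4.9}$$

*Proof.* The bound on $\bar\partial U$ follows from (4.1). Introduce also the first moment $\Psi=t^{-3/2}\int_{-t}^ty(u_1+iu_2)\,dy$. Both averaging operations are bounded from $L^2(Z_T)$ to $L^2(T)$, uniformly in $t$, and commute with $\partial_1$ and $\partial_2$.

For a field (3.3), with $b=b_1+ib_2$, direct calculation gives
$$w_1+iw_2=f(y)+(\lambda+ir_3+b_3y)z+\tfrac12\bar bz^2$$
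for some function $f$. Its averages $U_{\mathbf w}$ and $\Psi_{\mathbf w}$ therefore have three properties:

- $U_{\mathbf w}$ is a quadratic polynomial in $z$.
- $\Psi_{\mathbf w}=\text{const}+\frac23t^{3/2}b_3z$, so $i\Psi_{\mathbf w}$ is a planar rigid motion.
- $\nabla\cdot\mathbf w-3(2t)^{-1/2}\operatorname{Re}\partial U_{\mathbf w}=3b_3y$, whose norm on $Z_T$ is $\asymp\|\nabla\Psi_{\mathbf w}\|_T$.

Apply Lemma 3.1 on $Z_\tau$ for each $\tau\in\mathcal T_{\delta_0}$. By the second property, the symmetric gradient of the planar field $i\Psi$ has norm $\lesssim\varepsilon$. As $\Psi=0$ on $\gamma_D$, the classical Korn inequality on $\omega$ gives $\|\nabla\Psi\|\lesssim\varepsilon$. The third property now yields (4.8). The first yields (4.9) for $\delta=\delta_0$.

Let $\delta>\delta_0$, and let $P$ equal $P_\tau$ on each small triangle $\tau\subset T$. On an edge $e$ shared by $\tau$ and $\tilde\tau$, the trace inequality gives $\|P_\tau-P_{\tilde\tau}\|_e\lesssim t^{1/2}(\varepsilon_\tau+\varepsilon_{\tilde\tau})$. Complex derivatives agree in modulus with tangential derivatives. An inverse inequality on $e$ therefore bounds the jumps of the derivatives:
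$$t^{-1}\sum_e\|[P^{(l)}]\|_e^2\lesssim t^{-2l}\varepsilon_T^2,\qquad l=1,2.$$
The Poincaré inequality for piecewise $H^1$ functions [2] states that
$$\inf_{a\in\mathbb C}\|f-a\|_T^2\lesssim\delta^2\Big(\sum_\tau\|\nabla f\|_\tau^2+t^{-1}\sum_e\|[f]\|_e^2\Big).$$
Applying it twice determines the two leading coefficients of a quadratic $P_T$ such that
$$\|P''-P_T''\|_T\lesssim\delta t^{-2}\varepsilon_T,\qquad \|P'-P_T'\|_T\lesssim\delta(\delta t^{-2}+t^{-1})\varepsilon_T.$$
This gives the gradient bound in (4.9). The ordinary Poincaré inequality determines the constant term and gives the other bound. ∎

The next lemma says that a nearly holomorphic function which vanishes on $\gamma_D$ must oscillate. Let $d(z)$ be the distance to the set of free vertices, and put $\rho=\min(1,d)^{1/\theta-1}$. If there is no free vertex, put $\rho=1$.

**Lemma 4.4.** *If $U\in H^1(\omega;\mathbb C)$ vanishes on $\gamma_D$, then*
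$$\|\rho U\|\lesssim L^{-1}\|\nabla U\|+t^{-1}\|\bar\partial U\|.$$

*Proof.* For a clamped edge $e$, let $\varphi_e$ map $\omega$ conformally onto the strip $\{s+is':0<s<1\}$, taking the interior of $e$ onto the line $s=0$. Let $\tilde U=U\circ\varphi_e^{-1}$. The norms of $\nabla U$ and $\bar\partial U$ are conformally invariant. Since $\tilde U=0$ at $s=0$, the function $\tilde U$ is square integrable.

Let $v(s,\xi)$ and $f(s,\xi)$ be the Fourier transforms in $s'$ of $\tilde U$ and $2\bar\partial\tilde U$. Then $\partial_sv-\xi v=f$, so
$$v(s,\xi)=\int_0^se^{\xi(s-r)}f(r,\xi)\,dr.$$
For $|\xi|\le L$ this gives $\|v(\cdot,\xi)\|\le e^L\|f(\cdot,\xi)\|$. For $|\xi|>L$ we use $|v|\le L^{-1}|\xi v|$. By Plancherel's theorem,
$$\|\varphi_e'U\|_\omega=\|\tilde U\|\le L^{-1}\|\nabla U\|+2t^{-1}\|\bar\partial U\|.$$

By the Schwarz–Christoffel formula, $|\varphi_e'|\asymp r^{-1}$ at a small distance $r$ from an endpoint of $e$. Near any other vertex, of angle $\alpha$, we have $|\varphi_e'|\asymp r^{\pi/\alpha-1}$. Elsewhere $|\varphi_e'|\asymp1$. Every vertex is either an endpoint of a clamped edge, or free with $\alpha\ge\theta\pi$. Hence $\sum_e|\varphi_e'|\gtrsim\rho$, and summing over the clamped edges completes the proof. ∎

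**Lemma 4.5.** *For each $j\ge1$ there is a subspace $\mathbf V_j\subset\mathbf V$ of codimension less than $j$ on which*
$$\|\nabla\cdot\mathbf u\|^2\lesssim\Theta_j\|\mathbf E\mathbf u\|^2.$$

*Proof.* Let $\Lambda\ge2$ be a constant to be fixed. Until then, implied constants are independent of it. Let $\delta$ be the smallest dyadic number with $\delta\ge\max(t,\Lambda/N_j)$. Since $N_j\ge L^\theta$, we have $\delta\le1$ for small $t$. Let $\mathcal B$ be the set of triangles of $\mathcal T_\delta$ that touch $\partial\omega$.

Let $\chi$ be piecewise linear on $\mathcal T_\delta$, equal to zero at boundary nodes and to one at interior nodes. Then $\chi U\in H_0^1$, so $\|\nabla(\chi U)\|=2\|\bar\partial(\chi U)\|$. This controls $\nabla U$ outside $\mathcal B$. On $T\in\mathcal B$, (4.9) and an inverse inequality give $\|\nabla U\|_T\lesssim\delta^{-1}\|U\|_T+(\delta/t)^2\varepsilon_T$. Together with (4.8), these estimates yield
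$$\|\nabla U\|^2\lesssim\delta^{-2}\sum_{T\in\mathcal B}\|U\|_T^2+(\delta/t)^4\varepsilon^2.\tag{4.10}$$

To *constrain* a triangle $T$ will mean to require that $U$ be orthogonal to $1$, $z$ and $z^2$ in $L^2(T)$. These are six real linear conditions on $\mathbf u$. They imply $\|U\|_T\le\|U-P_T\|_T$. By (4.9), constrained triangles then contribute $\lesssim(\delta/t)^4\varepsilon^2$ to (4.10).

*The case $j>L$.* Constrain every triangle in $\mathcal B$. Their number is $\lesssim1/\delta\le N_j/\Lambda\le2j/\Lambda$, and (4.10) gives $\|\nabla U\|\lesssim(\delta/t)^2\varepsilon$.

*The case $j\le L$.* Put $r=(j/L)^\theta$. Since $N_j\le2j^{1-\theta}L^\theta$,
$$r/\delta\le2j/\Lambda,\qquad 1/\delta\le2Lr^{1/\theta-1}/\Lambda.\tag{4.11}$$
Constrain those triangles in $\mathcal B$ whose centroid is within distance $r$ of a free vertex. Every centroid is at distance $\gtrsim\delta$ from all vertices of $\omega$. The number of constrained triangles is therefore $\lesssim r/\delta\lesssim j/\Lambda$, including when $r<\delta$.

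For any other $T\in\mathcal B$ we have $\rho\gtrsim r^{1/\theta-1}$ on $T'$. The norms on $T$ and $T'$ are equivalent for quadratics. So (4.9) and (4.11) give
$$\delta^{-1}\|U\|_T\lesssim\delta^{-1}\|U\|_{T'}+(\delta/t)^2\varepsilon_T\lesssim\Lambda^{-1}L\|\rho U\|_T+(\delta/t)^2\varepsilon_T.$$
Inserting this in (4.10) and applying Lemma 4.4,
$$\|\nabla U\|\lesssim\Lambda^{-1}\|\nabla U\|+\big(L/t+(\delta/t)^2\big)\varepsilon.$$
Here $L/t\lesssim(\delta/t)^2$, because $\delta\ge1/L$ and $tL^3\lesssim1$.

Now fix $\Lambda$ so large that the first term on the right can be absorbed, and that in both cases there are fewer than $j$ conditions. Then $\|\nabla U\|\lesssim(\delta/t)^2\varepsilon\lesssim\Theta_j^{1/2}\varepsilon$, and (4.8) completes the proof. ∎

**Theorem 4.6.** *For the domains of Section 2 and the meshes of Section 3,*
$$\mu_j\asymp\Theta_j=1+t^{-4}j^{-4(1-\theta)}\big(j+\log(1/t)\big)^{-4\theta},\qquad 1\le j\le n_p.$$

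*Proof.* The upper bound follows from the min–max principle for (3.2) and Lemma 4.5, applied on $\mathbf X_h\cap\mathbf V_j$.

Suppose that $tN_j$ is below a sufficiently small constant. For $\mathbf u\in\mathbf W_j$, Lemmas 3.3 and 4.2 give
$$\|\mathbf EI_h\mathbf u\|\lesssim(tN_j)^2\|\nabla\cdot\mathbf u\|,\qquad \tfrac12\|\nabla\cdot\mathbf u\|\le\|\Pi\nabla\cdot I_h\mathbf u\|\le\|\nabla\cdot I_h\mathbf u\|\le2\|\nabla\cdot\mathbf u\|.\tag{4.12}$$
Hence $I_h\mathbf W_j$ has dimension $j$, and $\mu_j\gtrsim(tN_j)^{-4}\asymp\Theta_j$. For all other $j$ we have $\Theta_j\asymp1$, and Lemma 3.2 gives the lower bound. ∎

Taking $j=1$ in Lemmas 4.2 and 4.5 also gives the sharp trace-free Korn constant of the layer:
$$\sup_{\mathbf u\in\mathbf V}\|\mathbf D\mathbf u\|^2/\|\mathbf E\mathbf u\|^2\asymp t^{-4}L^{-4\theta}.$$
The free edge is essential. If all edges of $\omega$ are clamped, then $\|\nabla U\|=2\|\bar\partial U\|$, and (4.8) gives $\mu_1\lesssim1$.

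## 5. Three-field block-preconditioners

### 5.1. Block triangular and block-diagonal preconditioners

The preconditioners of [18] are
$$\mathcal P_t=\begin{bmatrix}\mathcal K&0&0\\G&\mathcal R&0\\G&0&\mathcal S\end{bmatrix},\qquad \mathcal P_d=\begin{bmatrix}\mathcal K&0&0\\0&-\mathcal R&0\\0&0&-\mathcal S\end{bmatrix},$$
where the subscripts stand for triangular and diagonal. We call the blocks *admissible* if $\mathcal K$, $-\mathcal R$ and $-\mathcal S$ are symmetric and spectrally equivalent, with fixed constants, to $K$, $\ Q+C_k$ and $(\frac12+\zeta^{-1})Q$, respectively.

Let $D=\operatorname{diag}(-\mathcal R,-\mathcal S)$. Eliminating the velocity from $\mathcal A$ gives the pressure Schur complement $-\Sigma$, where
$$\Sigma[p,p_c]=\bar S[p+p_c]+C_k[p]+\zeta^{-1}Q[p_c].\tag{5.1}$$

**Theorem 5.1.** *In the setting of Theorem 4.6, let the blocks be admissible.*

1. *Suppose that $\mathcal K=K$, or that $K\ge c_k\mathcal K$ with a fixed $c_k>1$ as in [18]. Then the eigenvalues of $\mathcal P_t^{-1}\mathcal A$ are real, and the $j$th largest is $\asymp\Theta_j$ for every $j$.*
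2. *The matrix $\mathcal P_d^{-1}\mathcal A$ has $n_u$ positive and $2n_p$ negative eigenvalues. Within each group, the $j$th largest modulus is $\asymp\Theta_j^{1/2}$.*

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the form $\bar S[p+p_c]$ relative to $D$. For $j\le n_p$, restriction to $p=0$ gives $\nu_j\gtrsim\mu_j$. The inequality $Q[p+p_c]\lesssim D[p,p_c]$ gives $\nu_j\lesssim\mu_j$. For $j>n_p$ we have $\nu_j=0$ and $\Theta_j\asymp1$. Lemma 3.2 implies
$$\Sigma[p,p_c]\asymp\bar S[p+p_c]+D[p,p_c].\tag{5.2}$$
The $j$th largest eigenvalue of $D^{-1}\Sigma$ is therefore $\asymp1+\nu_j\asymp\Theta_j$.

If $\mathcal K=K$, then $\mathcal P_t^{-1}\mathcal A$ is block upper triangular with diagonal blocks $I$ and $D^{-1}\Sigma$. This proves the first claim in that case.

Otherwise let $\mathcal H=\operatorname{diag}(K-\mathcal K,D)$, following [9, 18]. Multiplying out shows that $\mathcal H\mathcal P_t^{-1}\mathcal A$ is symmetric, with quadratic form
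$$(K\mathcal K^{-1}K-K)\big[u+K^{-1}G^T(p+p_c)\big]+\Sigma[p,p_c].$$
Both $K-\mathcal K$ and $K\mathcal K^{-1}K-K$ are spectrally equivalent to $K$. Also $K[K^{-1}G^T(p+p_c)]\le\Sigma[p,p_c]$. So this form is $\asymp K[u]+\Sigma[p,p_c]$, while that of $\mathcal H$ is $\asymp K[u]+D[p,p_c]$. The min–max principle completes the first claim.

For the second, the quotient of the forms of $\mathcal A$ and $\mathcal P_d$ is $\gtrsim1$ on the subspace $p=p_c=0$. On the subspace $u=-K^{-1}G^T(p+p_c)$, the form of $\mathcal A$ equals $-\Sigma[p,p_c]$. By (5.2), the quotient there is at most a negative constant. This gives the inertia, and shows that all eigenvalues have modulus $\gtrsim1$.

Split $\mathcal P_d^{-1/2}\mathcal A\mathcal P_d^{-1/2}$ into its block-diagonal part and the remainder. The former is uniformly bounded. The nonzero eigenvalues of the latter occur in pairs of opposite sign, with moduli $\asymp\nu_j^{1/2}$. Weyl's inequality gives the claim. ∎

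### 5.2. General local pressure blocks

One may try to replace $D$ by a better sparse matrix. The next theorem covers every definite combination of weighted mass and stiffness matrices. This includes coupled blocks of the kind used in [7], and blocks that are diagonal in the total and fluid pressures.

**Theorem 5.2.** *In the setting of Theorem 4.6, let $B$ be a symmetric positive definite matrix acting on $(p,p_c)$. Suppose that its $(p_c,p_c)$ block has zero entries between nodes more than $\ell$ apart, where $\ell\ge t$. Then*
$$\frac{\lambda_{\max}(B^{-1}\Sigma)}{\lambda_{\min}(B^{-1}\Sigma)}\gtrsim\ell^{-4}L^{-4\theta}.$$
*For $\ell\asymp t$, this order is attained by the exact pressure blocks of [18].*

*Proof.* Write $N=N_1\asymp L^\theta$. We may assume that $\ell N$ is small, since the ratio is at least one. Take a dyadic $\delta\asymp\ell$ with $\delta/\ell$ sufficiently large. The disc $\Delta$ of Lemma 4.2 contains $\asymp(N\delta)^{-2}$ triangles $T\in\mathcal T_\delta$.

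In each $T'$ choose four discs whose radii and mutual distances are $\asymp\delta$. Let $q_{T,m}\in M_h$ equal one at the nodes over the $m$th disc, and zero at all other nodes. Then $q_{T,m}$ is supported in $\bar Z_T$ and has integral $\asymp t\delta^2$. Nodes belonging to different functions are more than $\ell$ apart.

Choose a unit vector $(a_{T,m})_m\in\mathbb R^4$ such that $\sum_ma_{T,m}q_{T,m}$ is orthogonal to $1$, $x_1$ and $x_2$. Set
$$q^-=\sum_{T,m}a_{T,m}q_{T,m},\qquad q^+=\sum_{T,m}|a_{T,m}|\,q_{T,m}.$$
By locality, $B[0,q^+]=B[0,q^-]$. Moreover, $\|q^\pm\|^2\lesssim tN^{-2}\lesssim\int q^+$.

By Lemma 4.3, the divergence of any $\mathbf v\in\mathbf V$ is within $C(\delta/t)^2\|\mathbf E\mathbf v\|$ in $L^2$ of a function that is affine in $(x_1,x_2)$ on each $Z_T$. The orthogonality conditions and (3.1) give
$$\Sigma[0,q^-]\lesssim(\delta/t)^4\,tN^{-2}.$$
On the other hand, (4.2) and Lemma 3.3 give $(q^+,\nabla\cdot I_h\mathbf u_*)\gtrsim t/N$. Testing (3.1) with $I_h\mathbf u_*$,
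$$\Sigma[0,q^+]\gtrsim(tN)^{-4}\,tN^{-2}.$$
The two Rayleigh quotients thus differ by a factor $\gtrsim(\delta N)^{-4}$. The last statement follows from the proof of Theorem 5.1. ∎

### 5.3. Iteration counts

Let $\mathcal K=K$, and consider the conjugate gradient (CG) method for $\Sigma x=b$ with preconditioner $D$, in exact arithmetic. The condition number alone suggests nearly $t^{-2}$ iterations. The full eigenvalue distribution gives a smaller exponent, which is sharp for the class of admissible blocks.

**Theorem 5.3.** *In the setting of Theorem 4.6, the following hold.*

1. *For all admissible $\mathcal R$ and $\mathcal S$, CG reduces the $\Sigma$-norm of the error by a factor $\epsilon\in(0,1)$ in $\lesssim t^{-2/3}\log(2/\epsilon)$ iterations.*
2. *Let $\mathcal R=-(Q+C_k)$. There are an admissible $\mathcal S$, with constants independent of $t$, $h$ and $k$, and a right-hand side $b$, for which a reduction by the factor $1/200$ needs $\gtrsim t^{-2/3}$ iterations.*

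*Proof.* For the first claim we treat the large eigenvalues separately, as in [1]. Let $\lambda_j\asymp\Theta_j$ be the eigenvalues of $D^{-1}\Sigma$, and let $J=\lceil t^{-2/3}\rceil$. The polynomial $\prod_{j<J}(1-\lambda/\lambda_j)$ vanishes at the first $J-1$ eigenvalues and is bounded by one on $[0,\lambda_J]$. Multiply it by a normalized Chebyshev polynomial for $[\lambda_{\min},\lambda_J]$. Since $\lambda_J/\lambda_{\min}\lesssim t^{-4/3}$, the claim follows.

For the second, let $s_m=a(1+m^2)$ with a constant $a\ge1$. Let $n$ be the largest integer with $n\le t^{-1}s_n^{-1/4}$. For fixed $a$ and small $t$, we have $n\asymp t^{-2/3}$ and $n\ge L$. The indices
$$j_m=\lceil t^{-1}s_m^{-1/4}\rceil+n-m,\qquad 0\le m\le n,$$
are distinct. By Theorem 4.6, $C_1^{-1}s_m\le\mu_{j_m}\le C_1s_m$, with $C_1\ge1$ independent of $a$.

Let $v_j$ be $Q$-orthonormal eigenvectors of $Q^{-1}\bar S$. Define $W=\sum_jw_jv_jv_j^T$, where $w_{j_m}=2C_1s_m/\mu_{j_m}$ and all other $w_j$ equal $2$. Then $2Q^{-1}\le W\le2C_1^2Q^{-1}$. Consequently,
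$$-\mathcal S=\big(W-(Q+C_k)^{-1}\big)^{-1}$$
lies between $Q/(2C_1^2)$ and $Q$, and is admissible.

The nonzero eigenvalues of $\bar S[p+p_c]$ relative to $D$ are those of $(-\mathcal R^{-1}-\mathcal S^{-1})\bar S=W\bar S$. They include the numbers $2C_1s_m$. The remaining terms of (5.1) lie between $0$ and $C_2D$, where $C_2=\max(1,2C_1^2/\zeta)$. Fix $a\ge2C_2$. By Weyl's inequality, $D^{-1}\Sigma$ has eigenvalues $2C_1a\xi_m$ with
$$1+m^2\le\xi_m\le\tfrac54+m^2,\qquad 0\le m\le n.$$

Let $l_m=\prod_{i\ne m}\xi_i/|\xi_i-\xi_m|$ be the modulus at zero of the $m$th Lagrange polynomial for these nodes. We have
$$|\xi_i-\xi_m|\ge|i^2-m^2|\Big(1-\frac1{4(i-m)^2}\Big),$$
and, for $m\ge1$,
$$\prod_{i\ne m}|i^2-m^2|=\tfrac12(n-m)!\,(n+m)!\ge\tfrac12(n!)^2.$$
Also $\prod_{i\ge1}(1-\frac1{4i^2})=\frac2\pi$ and $\prod_{i\ge1}(1+\frac2{i^2})<10$. It follows that $l_0\le25$ and $l_m\le100/m^2$, so $\sum_ml_m<200$.

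Choose $b$ so that the initial error consists of components of squared $\Sigma$-norm $l_m$ along the corresponding eigenvectors. Let $f$ be any polynomial of degree at most $n$ with $f(0)=1$. Interpolation and the Cauchy–Schwarz inequality give
$$1\le\Big(\sum_ml_m\Big)\sum_ml_mf(\xi_m)^2.$$
The relative error after $n$ iterations is therefore at least $1/\sum_ml_m>1/200$. ∎

The second claim uses a worst-case block $\mathcal S$ and a general right-hand side. We have not proved this iteration lower bound when $\mathcal S$ is exactly a multiple of the mass matrix. Theorems 5.1 and 5.2 do cover that case.

### 5.4. Retaining part of the bulk viscosity

For $0\le\gamma\le\zeta$, let $K_\gamma$ represent the form $\|\mathbf E\mathbf v\|^2+\gamma\|\nabla\cdot\mathbf v\|^2$. If $\gamma\le\zeta/2$, the substitution $p_c=-(\zeta-\gamma)\nabla\cdot\mathbf u$ gives a three-field system with $K_\gamma$ and $\zeta-\gamma$ in place of $K$ and $\zeta$. Such splittings are standard in elasticity, where $\gamma=1/3$ corresponds to Herrmann's [8]. The two-field system has velocity block $K_\zeta$.

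**Theorem 5.4.** *In the setting of Theorem 4.6, and uniformly in $\gamma\in[0,\zeta]$, the $j$th largest eigenvalue of $Q^{-1}GK_\gamma^{-1}G^T$ is*
$$\asymp1+\big(\gamma+(tN_j)^4\big)^{-1}.$$
*For $\gamma\le\zeta/2$, Theorem 5.1 holds for the modified system with this quantity in place of $\Theta_j$. Its preconditioned spectra thus remain bounded as $t\to0$ if and only if $\gamma$ remains bounded away from zero. For the two-field system with preconditioner $\operatorname{diag}(K_\zeta,Q+C_k)$, all eigenvalues have modulus $\asymp1$.*

*Proof.* The eigenvalue is at most $\min(\mu_j,1/\gamma)$, which gives the upper bound. The lower bound follows from (4.12) when $tN_j$ is small, and from Lemma 3.2 otherwise. The proof of Theorem 5.1 uses only these eigenvalue estimates, so it applies unchanged. Its second part, with $p_c$ omitted and $\gamma=\zeta$, gives the two-field statement. ∎

## 6. Conclusions

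We have determined, up to constants, the whole spectrum of the three-field preconditioners of [18] on thin, partly clamped polygonal layers with traction-free faces. The eigenvalue bounds remain independent of the mesh size. Their dependence on the aspect ratio is of fourth order for the triangular preconditioner, with a logarithmic correction set by the sharpest free corner. The cause is a family of holomorphic compaction modes that the trace-free velocity block barely resists. Definite local pressure blocks cannot compensate for them.

Keeping a bulk viscosity comparable to the shear viscosity in the velocity block removes these eigenvalues, without bringing back a 'grad-div' term of size $\zeta$. Our results assume a fixed viscosity ratio and spectrally equivalent inner solvers. The construction of such solvers for the velocity block on thin domains is a separate question.

## Appendix A. Uniform inf–sup stability

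We prove Lemma 3.2. Fix $q\in M_h$, and let $s$ denote the supremum in that lemma.

The first step is Verfürth's argument [21]. For each mesh edge $e$ with an endpoint in the interior of $\Omega$, let $\boldsymbol\tau_e$ be a unit tangent. Let $b_e$ be the product of the hat functions of its two endpoints. The field
$$\mathbf v_h=-h^2\sum_eb_e(\boldsymbol\tau_e\cdot\nabla q)\boldsymbol\tau_e$$
belongs to $\mathbf X_h$ and vanishes on $\partial\Omega$. Each tetrahedron has three such edges meeting at a vertex. Hence $(q,\nabla\cdot\mathbf v_h)\gtrsim h^2\|\nabla q\|^2$ and $\|\nabla\mathbf v_h\|\lesssim h\|\nabla q\|$, so $h\|\nabla q\|\lesssim s$. Let $I_h^0$ be the Scott–Zhang operator that preserves zero values on all of $\partial\Omega$. For $\mathbf v\in H_0^1(\Omega)^3$,
$$(q,\nabla\cdot\mathbf v)=(q,\nabla\cdot I_h^0\mathbf v)-(\nabla q,\mathbf v-I_h^0\mathbf v)\lesssim s\|\nabla\mathbf v\|.\tag{A.1}$$

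Let $\bar q$ equal the mean $q_T$ of $q$ on each prism $Z_T$, $T\in\mathcal T_{\delta_0}$. These prisms have uniformly bounded aspect ratios. There is therefore a field $\mathbf v$, vanishing on every $\partial Z_T$, with $\nabla\cdot\mathbf v=q-\bar q$ and $\|\nabla\mathbf v\|\lesssim\|q-\bar q\|$. By (A.1), $\|q-\bar q\|\lesssim s$.

The means are controlled by flux through the free faces. Take a cut-off function of $z$ with values in $[0,1]$, support in $T'$ and gradient $\lesssim1/t$, equal to one on a disc of radius $\asymp t$. Let $\psi_T\in M_h$ be its nodal interpolant. If $h_0$ is small, then $\mathbf v_T=(0,0,y\psi_T)$ belongs to $\mathbf X_h$ and is supported in $\bar Z_T$. It satisfies
$$\int\nabla\cdot\mathbf v_T\asymp t^3,\qquad \|\nabla\mathbf v_T\|^2\lesssim t^3.$$
For $\mathbf v=\sum_Tq_T\mathbf v_T$ we have $\|\nabla\mathbf v\|\lesssim\|\bar q\|$, and
$$\|\bar q\|^2\lesssim(\bar q,\nabla\cdot\mathbf v)=(q,\nabla\cdot\mathbf v)-(q-\bar q,\nabla\cdot\mathbf v)\lesssim s\|\bar q\|.$$
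Thus $\|q\|\lesssim s$. Since $\|\mathbf E\mathbf v\|\le\|\nabla\mathbf v\|$, (3.1) gives $\mu_{n_p}\gtrsim1$. ∎
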